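# ON SOLVABILITY OF THE THREE-DIMENSIONAL SIGNORINI PROBLEM WITH ARBITRARILY LARGE COULOMB FRICTION IN ISOTROPIC ELASTICITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the implicit variational inequality that describes static unilateral contact with Coulomb friction between a rigid obstacle and a partly clamped, three-dimensional, linearly elastic body. We prove that it has a solution for every bounded friction coefficient, with no smallness condition. The contact surface is assumed smooth, with uniformly continuous normal and an edge of finite length, and the material is isotropic with smooth moduli near this surface. The loads are square integrable, and the initial gap is admissible and locally of class $H^1$. The friction coefficient may be discontinuous in space and may depend continuously on the slip. We also show that the solutions of penalized auxiliary problems converge strongly, along subsequences, to solutions whose contact stress is locally in $L^q$, where $q>1$ depends only on the bound for the friction coefficient.

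2020 *Mathematics Subject Classification.* 49J40, 47J20, 74M10, 74M15.

*Key words and phrases.* Implicit variational inequality, Signorini problem, Coulomb friction, auxiliary problem, higher integrability, Rellich identity.

## 1. Introduction

Zhang, Liu and Kang [18] studied a class of variational-like inequalities whose basic case is to find $u$ in a closed convex set $D$ such that

$$a(u,v-u)+b(gu,v)-b(gu,u)\ge\langle \ell,v-u\rangle,\quad\forall v\in D.\tag{1}$$

Here $a$ is a coercive bilinear form, $b$ is linear in its first argument and convex in its second, and $g$ is a nonlinear mapping. Their convergence theorem in Banach spaces assumes that a solution exists. Their existence theorem in Hilbert spaces uses the contraction principle, and it restricts the product of the bound of $b$ and the Lipschitz constant of $g$. It is natural to ask whether a restriction of this kind is needed in the model from which such inequalities come. That model is elastic contact with Coulomb friction. There $gu$ is the contact pressure multiplied by the friction coefficient, so the restriction corresponds to small friction.

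The contact problem was formulated by Duvaut and Lions [5] in 1972. Nečas, Jarušek and Haslinger [16] proved existence for a strip with small friction. Jarušek [13] treated three-dimensional bodies, and Eck and Jarušek [6] enlarged the admissible range of coefficients by a penalty method; see also [7]. These proofs estimate tangential translates of the solution and absorb the friction term into the elastic energy, which requires a bound on the coefficient. Compactness is easier to obtain if the laws are changed, by mollifying the pressure [4] or by allowing penetration [14]. For the exact laws, the closest result is due to Ballard and Iurlano [2]. They proved existence for arbitrarily large friction in *two-dimensional* isotropic elasticity, using Leray–Lions operators and a fine property of the plane Neumann-to-Dirichlet operator. To our knowledge, the corresponding three-dimensional problem has remained open.

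In this paper we remove the bound on the friction coefficient in three dimensions. Theorem 5.1 gives a solution for every bounded coefficient and all square integrable loads. Its hypotheses are listed in Assumption 2.1. The main ones are that the contact surface is smooth, that the material is isotropic and smooth near it, and that the gap is locally of class $H^1$.

The proof has three steps. In Section 3 we solve a penalized auxiliary problem, which is a classical step. In Section 4 we bound the approximate pressures locally in $L^q$ for some $q>1$. In Section 5 we pass to the limit, for which weak convergence in $L^q$ suffices because Coulomb's law is linear in the pressure.

The second step contains the two new ingredients. On the boundary of an isotropic half-space, the pressure $p$, the friction force $t_\tau$ and the normal displacement $u_n$ satisfy

$$(-\Delta)^{1/2}p-\beta\operatorname{div}t_\tau=\kappa\,\Delta u_n,$$

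where $\beta$ and $\kappa$ are material constants. The friction force enters through a *local* operator. It therefore disappears when the equation is tested with the gap between the deformed body and the obstacle, and this bounds the gap in $H^1$ whatever the friction coefficient. What remains is an equation for $p\ge0$ with the bounded, but large, drift $\beta t_\tau/p$. The second ingredient is a reverse Hölder inequality for such equations (Lemma 4.1).

In one variable, that inequality goes back to the classical fact that an analytic function with values in a sector of opening less than $\pi$ belongs to a Hardy space with exponent greater than one [10, Chapter III]. In two variables we replace analyticity by a weighted Rellich identity and by identities of Hardy–Stein type, as used in Littlewood–Paley theory [17, Chapter IV]. Controlling a weight through the logarithmic gradient of its extension is an idea familiar from [9]. Related higher integrability results for cone-valued fields under differential constraints appear in [1, 11].

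## 2. Preliminaries

Let $\Omega\subset\mathbb R^3$ be a bounded connected Lipschitz domain with outward unit normal $n$. Let $\Gamma_D$ and $\Gamma_C$ be disjoint, nonempty, relatively open subsets of $\partial\Omega$, and put $\Gamma_N=\partial\Omega\setminus(\Gamma_D\cup\Gamma_C)$. For a vector field $v$ on $\partial\Omega$ we write $v_n=v\cdot n$ and $v_\tau=v-v_nn$. Let

$$V=\{v\in H^1(\Omega;\mathbb R^3):v=0\text{ on }\Gamma_D\},$$

with the $H^1$ norm $\|\cdot\|$. The stress is $\sigma(v)=\mathcal Ce(v)$, where $e(v)$ is the symmetric gradient. The elasticity tensor $\mathcal C$ is measurable, bounded, symmetric and uniformly positive definite on symmetric matrices. Put

$$a(u,v)=\int_\Omega\sigma(u):e(v),\qquad\langle\ell,v\rangle=\int_\Omega f\cdot v+\int_{\Gamma_N}f_N\cdot v.$$

The form $a$ is symmetric and continuous, and it is coercive on $V$ by Korn's inequality. Given an initial gap $\psi:\Gamma_C\to\mathbb R$, let

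$$D=\{v\in V:v_n\le\psi\text{ a.e. on }\Gamma_C\}.$$

Slip is measured from a given displacement $\bar u$, and $\mu$ denotes the friction coefficient.

**Assumption 2.1.** *The data satisfy the following conditions:*

(a) *Near each point of $\Gamma_C$, the boundary $\partial\Omega$ is of class $C^\infty$ and $\sigma(v)=\lambda(\operatorname{div}v)I+2Ge(v)$, where $\lambda$ and $G$ are $C^\infty$ up to the boundary.*

(b) *The normal $n$ is uniformly continuous on $\Gamma_C$, and the edge $Z=\overline{\Gamma_C}\setminus\Gamma_C$ has finite one-dimensional Hausdorff measure.*

(c) *$f\in L^2(\Omega;\mathbb R^3)$, $f_N\in L^2(\Gamma_N;\mathbb R^3)$, $\psi\in H^1_{\rm loc}(\Gamma_C)$ and $\bar u\in D$.*

(d) *The function $\mu:\Gamma_C\times[0,\infty)\to[0,M]$ is measurable in the first argument and continuous in the second, where $M$ is an arbitrary finite constant.*

**Definition 2.1.** An element $u\in V$ is a *solution of the Signorini–Coulomb problem* (SCP) if there is a measurable field $t:\Gamma_C\to\mathbb R^3$, with $|t||v|\in L^1(\Gamma_C)$ for all $v\in V$, such that

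$$a(u,v)=\langle\ell,v\rangle+\int_{\Gamma_C}t\cdot v,\quad\forall v\in V,\tag{2}$$

and such that the pressure $p=-t_n$ and the slip $s=(u-\bar u)_\tau$ satisfy, a.e. on $\Gamma_C$,

$$u_n\le\psi,\qquad p\ge0,\qquad p(\psi-u_n)=0,\tag{3}$$

$$|t_\tau|\le\mu(\cdot,|s|)p,\qquad t_\tau=-\mu(\cdot,|s|)\,p\,\frac{s}{|s|}\quad\text{where }s\ne0.\tag{4}$$

By (2), the field $t$ is determined by $u$. It is the contact stress $\sigma(u)n$. Put

$$gu=\mu(\cdot,|s|)p,\qquad b(y,v)=\int_{\Gamma_C}y\,|v_\tau|.$$

For $v\in D$, conditions (3) and (4) give $-p(v_n-u_n)\ge0$ and $t_\tau\cdot(v-u)\ge gu\,(|s|-|(v-\bar u)_\tau|)$. Hence every solution belongs to $D$ and satisfies

$$a(u,v-u)+b(gu,v-\bar u)-b(gu,u-\bar u)\ge\langle\ell,v-u\rangle,\quad\forall v\in D.\tag{5}$$

**Special cases**

(A) If $\psi\ge0$, $\bar u=0$ and $\mu=\mu(x)$, then (5) has the form (1). This is the static problem of [5, 6, 13].

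(B) If $\bar u$ is the displacement at the previous time step, then (5) is the incremental problem of quasistatic contact, whose plane version is studied in [2].

(C) The geometric conditions in Assumption 2.1 hold if $\Gamma_C$ is an open face of a Lipschitz polyhedron, or a region with piecewise smooth edge on the boundary of a smooth body. The closures of $\Gamma_C$ and $\Gamma_D$ may meet.

We use the following standard description of the elastic Dirichlet-to-Neumann operator.

**Lemma 2.1** (see [15]). *Let $\Omega'\subset\mathbb R^3$ be a bounded $C^\infty$ domain occupied by an isotropic material with $\lambda,G\in C^\infty(\overline{\Omega'})$, $G>0$ and $3\lambda+2G>0$. For $y\in H^{1/2}(\partial\Omega';\mathbb R^3)$ put $Sy=\sigma(U)n$, where $\operatorname{div}\sigma(U)=0$ in $\Omega'$ and $U=y$ on $\partial\Omega'$. Then $S$ is a classical pseudodifferential operator of order one. Its principal symbol at a boundary point is the Fourier multiplier of the same operator for the tangent half-space, with the moduli frozen at that point.*

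The only property of this symbol that we need is the following form of the Boussinesq–Cerruti formulas. Put

$$\beta=\frac{G}{\lambda+2G}\in\Big(0,\frac34\Big),\qquad\kappa=2G(1-\beta)>0.$$

**Proposition 2.1.** *Write vectors as $c=(c',c_3)$ in an orthonormal frame whose third vector is $n$. If the principal symbol of $S$ at the frequency $\xi\in\mathbb R^2\setminus\{0\}$ maps $c$ to $t$, then*

$$|\xi|t_3+\beta\,i\xi\cdot t'=\kappa|\xi|^2c_3.\tag{6}$$

*Proof.* Consider the half-space $\{y_3<0\}$. Let $k=(i\xi,|\xi|)$, so that $k\cdot k=0$, and let $U=(c+d\,y_3k)e^{k\cdot y}$ with $d\in\mathbb C$. Then

$$\Delta U=2d|\xi|k\,e^{k\cdot y},\qquad\operatorname{div}U=(k\cdot c+d|\xi|)e^{k\cdot y}.$$

Thus $G\Delta U+(\lambda+G)\nabla\operatorname{div}U=0$ exactly when $d|\xi|=-\theta\,k\cdot c$, where $\theta=(\lambda+G)/(\lambda+3G)$. The traction of this decaying solution on $\{y_3=0\}$ has amplitude

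$$t'=G\Big(|\xi|c'+\theta\frac{(\xi\cdot c')\xi}{|\xi|}+(1-\theta)i\xi c_3\Big),\qquad t_3=G\big((1+\theta)|\xi|c_3-(1-\theta)i\xi\cdot c'\big).$$

In particular,

$$i\xi\cdot t'=G\big((1+\theta)|\xi|\,i\xi\cdot c'-(1-\theta)|\xi|^2c_3\big).$$

Since $\beta=(1-\theta)/(1+\theta)$, the terms containing $c'$ cancel on the left of (6). The remaining coefficient of $|\xi|^2c_3$ is $4G\theta/(1+\theta)=\kappa$. □

## 3. Existence theorem for the auxiliary problem

For $\varepsilon>0$ and $y\in L^2(\Gamma_C;\mathbb R^3)$, put $s(y)=(y-\bar u)_\tau$ and

$$p_\varepsilon(y)=\frac{(y_n-\psi)_+}{\varepsilon},\qquad t_\varepsilon(y)=-p_\varepsilon(y)\Big(n+\mu(\cdot,|s(y)|)\frac{s(y)}{|s(y)|+\varepsilon}\Big).$$

We consider the following auxiliary problem, of the type used in [6, 14]: find $u\in V$ such that

$$a(u,v)=\langle\ell,v\rangle+\int_{\Gamma_C}t_\varepsilon(u)\cdot v,\quad\forall v\in V.\tag{7}$$

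**Theorem 3.1.** *Let Assumption 2.1 hold. Then (7) has a solution for every $\varepsilon>0$. There is a constant $C$, independent of $\varepsilon$, such that every solution satisfies*

$$\|u\|\le C,\qquad\int_{\Gamma_C}p_\varepsilon(u)|v|\le C\|v\|,\quad\forall v\in V.\tag{8}$$

*Proof.* Since $\bar u_n\le\psi$, we have $|t_\varepsilon(y)|\le(1+M)|y-\bar u|/\varepsilon$. Thus $t_\varepsilon$ is a superposition operator given by a Carathéodory function of linear growth. It is continuous on $L^2(\Gamma_C;\mathbb R^3)$. Define $F:V\to V$ by

$$a(Fy,v)=\langle\ell,v\rangle+\int_{\Gamma_C}t_\varepsilon(y)\cdot v,\quad\forall v\in V.$$

The trace operator from $V$ to $L^2(\Gamma_C;\mathbb R^3)$ is compact, so $F$ is continuous and compact.

Where $p_\varepsilon(y)>0$ we have $y_n>\psi\ge\bar u_n$. Hence $t_\varepsilon(y)\cdot(y-\bar u)\le0$ a.e. If $u=\vartheta Fu$ with $\vartheta\in[0,1]$, testing with $u-\bar u$ gives

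$$a(u,u-\bar u)\le|\langle\ell,u-\bar u\rangle|.$$

By coercivity, $\|u\|$ is bounded independently of $\vartheta$ and $\varepsilon$. Schaefer's fixed point theorem now gives a solution of (7), and the first estimate in (8) holds for every solution.

By Assumption 2.1(b), there is $\tilde n\in C^\infty(\mathbb R^3;\mathbb R^3)$ with $|\tilde n-n|\le1/(2+2M)$ on $\Gamma_C$. Then $-t_\varepsilon(u)\cdot\tilde n\ge p_\varepsilon(u)/2$. For $v\in V$, the field $|v|\tilde n$ belongs to $V$ and has norm at most $C\|v\|$. Using it as a test function in (7) gives the second estimate. □

This leads to the following approximation scheme.

**Algorithm 3.1.** *Choose positive numbers $\varepsilon_k\to0$. For each $k$, let $u^k$ be any solution of (7) with $\varepsilon=\varepsilon_k$, and put $p^k=p_{\varepsilon_k}(u^k)$ and $t^k=t_{\varepsilon_k}(u^k)$.*

## 4. Higher integrability of the approximate pressures

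Let $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, and let $\|\cdot\|_r$ denote the norm of $L^r(\mathbb T^2)$. On $\mathbb T^2$ we put $\Lambda=(-\Delta)^{1/2}$. For $K\in L^1(\mathbb R^2)$ we write $K_\delta(x)=\delta^{-2}K(x/\delta)$, and we convolve such kernels with periodic functions over $\mathbb R^2$. Then $e^{-z\Lambda}$ is convolution with $\Pi_z$, where $\Pi>0$ is the Poisson kernel of $\mathbb R^2$. In particular, $e^{-z\Lambda}$ preserves positivity and is a contraction on each $L^r(\mathbb T^2)$.

**Lemma 4.1.** *There is an absolute constant $c_0\in(0,1/3]$ with the following property. Let $M\ge0$, $\delta>0$ and*

$$q=1+\frac{c_0}{1+M^2}.\tag{9}$$

*Suppose that $P,W,h\in L^2(\mathbb T^2)$ and $T\in L^2(\mathbb T^2;\mathbb R^2)$ satisfy*

$$P\ge0,\qquad|T|\le MP,\qquad\tfrac12\delta P\le W\le2\delta P,$$

*and, in the sense of distributions,*

$$\Lambda P-\operatorname{div}T-\Delta W=\Lambda h.\tag{10}$$

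*Then $\|P\|_q\le C_M(\|P\|_1+\|h\|_2)$, where $C_M$ depends only on $M$.*

*Proof.* By homogeneity we may assume that $\|P\|_1+\|h\|_2\le1$. For the moment let $q\in(1,4/3]$ be arbitrary. In Steps 1–3, $C$ denotes absolute constants, $\nabla$ is the gradient in $(x,z)\in\mathbb T^2\times[0,\infty)$, and $\iint$ is the integral over this set. The operators $\Delta$ and $\operatorname{div}$ act in $x$ only.

*Step 1. Harmonic extension.* For a function $y$ on $\mathbb T^2$, put $\tilde y(\cdot,z)=e^{-(z+\delta)\Lambda}y$. Define

$$\phi=1+\tilde P,\qquad\omega=\tilde T/\phi,\qquad X=(\omega,1).$$

These functions are smooth up to $z=0$. They tend to constants as $z\to\infty$, and their derivatives decay exponentially. All integrals below are therefore finite. Moreover, $\phi\ge1$ and $|\omega|\le M$.

Applying $e^{-(z+\delta)\Lambda}$ to (10), we get

$$X\cdot\nabla\phi=-\phi\operatorname{div}\omega+r,\qquad r=\partial_z\tilde h-\Delta\tilde W.\tag{11}$$

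The functions $\phi$ and $\tilde W$ are nonnegative and harmonic in $\mathbb R^2\times(-\delta,\infty)$. The derivative estimates for nonnegative harmonic functions in a ball give

$$z|\nabla\phi|\le3\phi,\qquad|\Delta\tilde W|\le\frac{C\tilde W}{(z+\delta)^2}\le\frac{C\delta\phi}{(z+\delta)^2}.\tag{12}$$

Put

$$I=\int_{\mathbb T^2}\phi(x,0)^q\,dx,\qquad J=\iint z\phi^{q-2}|\nabla\phi|^2,$$

$$A=\iint z\phi^q|\nabla\omega|^2,\qquad R=\iint z\phi^{q-2}r^2.$$

We have $I\ge1$ and $\int\phi(x,z)^q\,dx\le I$ for all $z\ge0$. Parseval's identity gives $\iint z|\partial_z\tilde h|^2\le\|h\|_2^2/4$. Since $\phi^{q-2}\le1$, it follows from (12) that

$$R\le\frac12+CI\int_0^\infty\frac{z\delta^2}{(z+\delta)^4}\,dz\le CI.\tag{13}$$

*Step 2. Two applications of Green's formula.* Let $\mathcal L=\Delta+\partial_z^2$. For $\Phi=\phi^q$ and for $\Phi=\phi^q|\omega|^2$, integration by parts gives

$$\iint z\,\mathcal L\Phi=\int_{\mathbb T^2}\Phi(x,0)\,dx-\lim_{z\to\infty}\Phi.\tag{14}$$

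We have $\mathcal L\phi^q=q(q-1)\phi^{q-2}|\nabla\phi|^2$, and $\phi\to1+\|P\|_1\le2$ as $z\to\infty$. Hence

$$I\le4+q(q-1)J.\tag{15}$$

Since $\phi$ and $\phi\omega_j$ are harmonic, $\phi\,\mathcal L\omega_j=-2\nabla\phi\cdot\nabla\omega_j$. Consequently

$$\mathcal L(\phi^q|\omega|^2)=q(q-1)\phi^{q-2}|\omega|^2|\nabla\phi|^2+2(q-1)\phi^{q-1}\nabla\phi\cdot\nabla|\omega|^2+2\phi^q|\nabla\omega|^2.$$

The absolute value of the middle term is at most

$$4(q-1)^2\phi^{q-2}|\omega|^2|\nabla\phi|^2+\phi^q|\nabla\omega|^2.$$

As $4(q-1)\le q$, we obtain $\mathcal L(\phi^q|\omega|^2)\ge\phi^q|\nabla\omega|^2$. By (14),

$$A\le M^2I.\tag{16}$$

*Step 3. A weighted Rellich identity.* Equation (11) controls the derivative of $\phi$ in the single direction $X$. We now recover the full gradient. Let

$$E=|\nabla\phi|^2X-2(X\cdot\nabla\phi)\nabla\phi.$$

Since $\phi$ is harmonic,

$$\nabla\cdot E=|\nabla\phi|^2\operatorname{div}\omega-2\sum_{i,j=1}^3\partial_jX_i\,\partial_i\phi\,\partial_j\phi,$$

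and so $|\nabla\cdot E|\le4|\nabla\omega||\nabla\phi|^2$. Also,

$$E_3=|\nabla\phi|^2-2(X\cdot\nabla\phi)\partial_z\phi,\qquad E\cdot\nabla\phi=-|\nabla\phi|^2\,X\cdot\nabla\phi.$$

Expanding the identity $\iint\nabla\cdot(z^2\phi^{q-2}E)=0$, we find

$$2J=\iint\Big(4z\phi^{q-2}\partial_z\phi+(q-2)z^2\phi^{q-3}|\nabla\phi|^2\Big)X\cdot\nabla\phi-\iint z^2\phi^{q-2}\,\nabla\cdot E.$$

By (12), (11) and the Cauchy–Schwarz inequality,

$$2J\le\iint z\phi^{q-2}|\nabla\phi|\big(7|X\cdot\nabla\phi|+12\phi|\nabla\omega|\big)\le J^{1/2}\big(26A^{1/2}+7R^{1/2}\big).$$

Together with (13) and (16), this gives $J\le C_1(1+M^2)I$ with an absolute constant $C_1$. In particular, $C_1$ does not depend on $q$.

Now take $c_0=\min\{1/3,\,1/(4C_1)\}$ and define $q$ by (9). Then (15) gives $I\le4+I/2$. Thus $I\le8$, and

$$\|\Pi_\delta*P\|_q\le8.\tag{17}$$

*Step 4. Scales smaller than $\delta$.* Equation (10) can be written as

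$$(1-\delta^2\Delta)\frac W\delta=\frac W\delta+\delta\operatorname{div}T+\delta\Lambda(h-P).\tag{18}$$

Each of the multipliers

$$\frac1{1+|\xi|^2},\qquad\frac{i\xi_1}{1+|\xi|^2},\qquad\frac{i\xi_2}{1+|\xi|^2},\qquad\frac{|\xi|}{1+|\xi|^2}$$

has a kernel in $L^1(\mathbb R^2)$. The first three kernels are the Bessel kernel of order two and its first derivatives. The last is the convolution of the Bessel kernel of order one with a finite measure [17, Chapter V, §3]. Let $K$ be the sum of the absolute values of the four kernels. Solving (18) for $W/\delta$, we obtain

$$\tfrac12P\le W/\delta\le(2+M)K_\delta*P+K_\delta*|h|.$$

Since $\Pi>0$, dominated convergence gives a number $L=L(M)$ such that

$$\|(K-L\Pi)_+\|_{L^1(\mathbb R^2)}\le\frac1{4(2+M)}.$$

Using $K\le L\Pi+(K-L\Pi)_+$, Young's inequality and (17), we conclude that

$$\tfrac12\|P\|_q\le8(2+M)L+\tfrac14\|P\|_q+\|K\|_{L^1(\mathbb R^2)}.$$

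The norm $\|P\|_q$ is finite because $P\in L^2(\mathbb T^2)$. The lemma follows. □

*Remark 4.1.* The exponent in Lemma 4.1 must tend to $1$ as $M\to\infty$. For $\theta,\varrho\in(0,1)$ let

$$P+iT_1=\Big(\frac{1+\varrho e^{2\pi ix_1}}{1-\varrho e^{2\pi ix_1}}\Big)^\theta,\qquad T_2=0,\qquad W=\delta P,\qquad h=\delta\Lambda P,$$

with $\delta$ so small that $\|h\|_2\le1$. The hypotheses hold with $M=\tan(\pi\theta/2)$, and $\|P\|_1=1$. However, $\|P\|_{1/\theta}\to\infty$ as $\varrho\to1$.

We now show that the auxiliary problem leads locally to an equation of the form (10).

**Theorem 4.1.** *Let Assumption 2.1 hold, let $q$ be given by (9), and let $u^k,p^k,t^k$ be generated by Algorithm 3.1. Then*

(a) *the sequence $(\psi-u^k_n)_+$ is bounded in $H^1_{\rm loc}(\Gamma_C)$;*

(b) *the sequences $p^k$ and $t^k$ are bounded in $L^q_{\rm loc}(\Gamma_C)$.*

*Proof.* It suffices to prove the bounds near a fixed point $x_0\in\Gamma_C$. We drop the index $k$, and "bounded" will mean bounded independently of $k$.

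*Step 1. Localization.* Choose a bounded $C^\infty$ domain $\Omega'\subset\Omega$ that coincides with $\Omega$ near $x_0$, and on whose closure the material is isotropic with smooth moduli. Choose a neighborhood $N$ of $x_0$ in $\partial\Omega'$, contained in $\Gamma_C$, that carries smooth isothermal coordinates [3]. In these coordinates the surface metric is $\rho^2(dx_1^2+dx_2^2)$ with $\rho>0$. We identify $N$ with an open subset of $(0,1)^2\subset\mathbb T^2$, and we write vector fields on $N$ in the orthonormal frame $\rho^{-1}\partial_1,\rho^{-1}\partial_2,n$.

Put $m=\rho/\kappa$. Take an open ball $O$ centered at $x_0$ such that

$$O\cap\Omega=O\cap\Omega',\qquad O\cap\partial\Omega\subset N,\qquad\tfrac12\le m(x_0)/m\le2\ \text{ on }O\cap\partial\Omega.$$

Let $\zeta\in C_c^\infty(O)$ satisfy $0\le\zeta\le1$ and $\zeta=1$ near $x_0$. Put $U=\zeta u$ and

$$\Sigma=\sigma(U)-\zeta\sigma(u)=\lambda(u\cdot\nabla\zeta)I+G(u\otimes\nabla\zeta+\nabla\zeta\otimes u).$$

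By (8), $U$ and $\Sigma$ are bounded in $H^1(\Omega')$. If $v\in H^1(\Omega';\mathbb R^3)$, then $\zeta v$, extended by zero, belongs to $V$. Testing (7) with it gives

$$\int_{\Omega'}\sigma(U):e(v)=\int_{\Omega'}f_0\cdot v+\int_{\partial\Omega'}(\zeta t+\Sigma n)\cdot v,$$

where $f_0=\zeta f-\operatorname{div}\Sigma-\sigma(u)\nabla\zeta$ is bounded in $L^2(\Omega')$.

Let $U_0\in H_0^1(\Omega';\mathbb R^3)$ solve $-\operatorname{div}\sigma(U_0)=f_0$. By elliptic regularity, $U_0$ is bounded in $H^2(\Omega')$. The field $U-U_0$ solves the homogeneous system and has the same trace as $U$. Hence

$$SU=\zeta t+r_0,\tag{19}$$

where $r_0=\Sigma n-\sigma(U_0)n$ is bounded in $H^{1/2}(\partial\Omega')$.

*Step 2. The equation on the boundary.* Choose $\chi\in C_c^\infty(N)$ equal to $1$ near $\operatorname{supp}\zeta\cap\partial\Omega$. Extend $m$ and $\beta$ from a neighborhood of $\operatorname{supp}\chi$ to smooth positive functions on $\mathbb T^2$. We regard $\chi S\chi$ as a matrix pseudodifferential operator on $\mathbb T^2$, and we define the first order operator

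$$Qy=\Lambda(my_3)+\operatorname{div}(m\beta y').$$

A covector with coordinate components $\xi$ has components $\xi/\rho$ in the orthonormal frame. By Lemma 2.1, Proposition 2.1 and the choice of $m$, the principal symbol of $Q\chi S\chi$ is therefore $c\mapsto\chi^2|\xi|^2c_3$. It follows that the operator

$$y\longmapsto Q\chi S\chi y+\Delta(\chi^2y_3)$$

has order one. We apply it to the trace of $U$, which is bounded in $H^{1/2}$, and use (19). Since $Q(\chi r_0)$ is bounded in $H^{-1/2}(\mathbb T^2)$, we find that

$$F_0:=Q(\zeta t)+\Delta(\zeta u_n)\quad\text{is bounded in }H^{-1/2}(\mathbb T^2).\tag{20}$$

Define the following functions, extended by zero to $\mathbb T^2$:

$$P=m\zeta p,\qquad T=m\beta\zeta t',\qquad W=\zeta(u_n-\psi)_+,\qquad Y=\zeta(\psi-u_n)_+.$$

For each $k$ they belong to $L^2(\mathbb T^2)$. With $\delta=\varepsilon/m(x_0)$, the definitions of $p_\varepsilon$ and $t_\varepsilon$ give

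$$P\ge0,\qquad|T|\le MP,\qquad\tfrac12\delta P\le W\le2\delta P,\qquad PY=0.\tag{21}$$

By (8), $\|P\|_1$ and $\|Y\|_2$ are bounded. Since $t_3=-p$ and $\zeta u_n=\zeta\psi+W-Y$, relation (20) becomes

$$\Lambda P-\operatorname{div}T-\Delta W=-\Delta Y+F_1,\tag{22}$$

where $F_1=\Delta(\zeta\psi)-F_0$ is bounded in $H^{-1}(\mathbb T^2)$.

*Step 3. The estimate for the gap.* By (22), $\Delta(W-Y)\in H^{-1}(\mathbb T^2)$, so $W-Y\in H^1(\mathbb T^2)$. Its positive and negative parts are $W$ and $Y$. They belong to $H^1(\mathbb T^2)$ and satisfy $\nabla W\cdot\nabla Y=0$ a.e.

By (21), $T=0$ where $Y>0$, while $\nabla Y=0$ a.e. on $\{Y=0\}$. Thus $T\cdot\nabla Y=0$ a.e. Finally, since $P,Y\ge0$ and $PY=0$,

$$\langle\Lambda P,Y\rangle=\lim_{z\to0^+}\frac1z\int_{\mathbb T^2}P\,(Y-e^{-z\Lambda}Y)\le0.$$

Testing (22) with $Y$ therefore gives

$$\|\nabla Y\|_2^2=\langle\Lambda P,Y\rangle-\langle F_1,Y\rangle\le\|F_1\|_{H^{-1}}\|Y\|_{H^1}.$$

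Hence $Y$ is bounded in $H^1(\mathbb T^2)$, which proves (a).

*Step 4. The estimate for the pressure.* The right side of (22) is now bounded in $H^{-1}(\mathbb T^2)$. It has mean zero because the left side does. It thus equals $\Lambda h$ with $h$ bounded in $L^2(\mathbb T^2)$. By (21) and Lemma 4.1, $P$ is bounded in $L^q(\mathbb T^2)$. Since $\zeta=1$ near $x_0$ and $|t|\le(1+M)p$, this proves (b). □

## 5. Existence of solutions and convergence of the approximations

We can now prove the main result.

**Theorem 5.1.** *Let Assumption 2.1 hold, with an arbitrary finite bound $M$ for the friction coefficient, and let $q=1+c_0/(1+M^2)$. Then SCP has a solution $u$ such that*

$$t=\sigma(u)n\in L^q_{\rm loc}(\Gamma_C;\mathbb R^3),\qquad u_n\in H^1_{\rm loc}(\Gamma_C).$$

*In particular, the variational inequality (5) is solvable. Moreover, every sequence generated by Algorithm 3.1 has a subsequence along which $u^k$ converges strongly in $V$ to such a solution and $t^k\rightharpoonup t$ in $L^q_{\rm loc}(\Gamma_C;\mathbb R^3)$.*

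*Proof.* By Theorems 3.1 and 4.1 and a diagonal argument, we may pass to a subsequence such that $u^k\rightharpoonup u$ in $V$, $u^k\to u$ in $L^2(\partial\Omega)$ and a.e. on $\partial\Omega$, and $t^k\rightharpoonup t$ in $L^q(K)$ for every compact set $K\subset\Gamma_C$. Then $p^k\rightharpoonup p=-t_n\ge0$ in $L^q(K)$. Put

$$s^k=(u^k-\bar u)_\tau,\qquad s=(u-\bar u)_\tau,\qquad\mu^k=\mu(\cdot,|s^k|),\qquad\mu^*=\mu(\cdot,|s|).$$

By Assumption 2.1(d), $\mu^k\to\mu^*$ a.e.

If functions $\varphi^k$ are uniformly bounded and converge a.e. to $\varphi$, then they converge strongly in $L^{q/(q-1)}(K)$. Hence

$$\int_Kp^k\varphi^k\to\int_Kp\varphi.\tag{23}$$

If instead $\varphi^k\ge0$ and $\varphi^k\to\varphi$ a.e., we apply (23) to $\min\{\varphi^k,j\}$, let $j\to\infty$, and exhaust $\Gamma_C$ by compact sets. This gives

$$\int_{\Gamma_C}p\varphi\le\liminf_{k\to\infty}\int_{\Gamma_C}p^k\varphi^k.\tag{24}$$

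*Step 1. The contact conditions.* We have $(u_n^k-\psi)_+=\varepsilon_kp^k\to0$ in $L^q(K)$, so $u_n\le\psi$. Taking $\varphi^k=(\psi-u_n^k)_+$ in (24), we get $p(\psi-u_n)=0$. Thus (3) holds. Theorem 4.1(a) also shows that $\psi-u_n$, and hence $u_n$, belongs to $H^1_{\rm loc}(\Gamma_C)$.

*Step 2. The friction law.* Let $y$ be a bounded measurable vector field on $K$. By (23),

$$\int_Kt_\tau\cdot y=\lim_{k\to\infty}\int_Kt^k_\tau\cdot y\le\lim_{k\to\infty}\int_K\mu^kp^k|y|=\int_K\mu^*p|y|.$$

Therefore $|t_\tau|\le\mu^*p$ a.e.

On $\{s\ne0\}$ we have $s^k/(|s^k|+\varepsilon_k)\to s/|s|$ a.e. If $y$ vanishes on $\{s=0\}$, then (23) gives

$$\int_Kt_\tau\cdot y=-\lim_{k\to\infty}\int_Kp^k\mu^k\frac{s^k\cdot y}{|s^k|+\varepsilon_k}=-\int_{K\cap\{s\ne0\}}p\mu^*\frac{s\cdot y}{|s|}.$$

This proves (4).

*Step 3. The equilibrium equation.* By (8), (24) and the inequality $|t|\le(1+M)p$,

$$\int_{\Gamma_C}|t||v|\le C\|v\|,\quad\forall v\in V.$$

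Thus both sides of (2) are continuous in $v$, and it suffices to verify (2) on a dense subset of $V$.

Let $V_0$ consist of the bounded elements of $V$ that vanish near $Z$. If $v\in V_0$, its trace on $\Gamma_C$ is bounded and vanishes outside a compact subset of $\Gamma_C$. We may therefore pass to the limit in (7), and (2) holds for this $v$.

A subset of $\mathbb R^3$ of finite one-dimensional Hausdorff measure has zero $2$-capacity [8, §4.7]. Since $Z$ is compact, there are functions $\eta_j\in H^1(\mathbb R^3)$ with $0\le\eta_j\le1$, $\eta_j=1$ near $Z$, and $\eta_j\to0$ in $H^1(\mathbb R^3)$ and a.e. For bounded $v\in V$, the fields $(1-\eta_j)v$ belong to $V_0$ and converge to $v$ in $V$. Bounded fields are dense in $V$ by truncation. Hence $V_0$ is dense, (2) holds, and $u$ is a solution of SCP.

*Step 4. Strong convergence.* Put

$$\varphi^k=(u_n^k-\bar u_n)_++\mu^k\frac{|s^k|^2}{|s^k|+\varepsilon_k},\qquad\varphi=(u_n-\bar u_n)_++\mu^*|s|.$$

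Then $\varphi^k\ge0$ and $\varphi^k\to\varphi$ a.e. We have $u_n^k\ge\bar u_n$ where $p^k>0$, and $u_n=\psi\ge\bar u_n$ where $p>0$. Testing (7) with $u^k-\bar u$ and (2) with $u-\bar u$, we obtain

$$a(u^k,u^k-\bar u)=\langle\ell,u^k-\bar u\rangle-\int_{\Gamma_C}p^k\varphi^k,$$

$$a(u,u-\bar u)=\langle\ell,u-\bar u\rangle-\int_{\Gamma_C}p\varphi.$$

By (24), $\limsup_ka(u^k,u^k)\le a(u,u)$. Together with weak convergence, this gives $a(u^k-u,u^k-u)\to0$. By coercivity, $u^k\to u$ in $V$. □

*Remark 5.1.* A solution belongs to $D$, so it can serve as $\bar u$ for a new load. For a fixed gap, Theorem 5.1 therefore solves every step of the time-discretized quasistatic problem, with no restriction on the size of the friction coefficient or of the time step.

*Remark 5.2.* Theorem 5.1 does not assert uniqueness, which can fail for large friction already in the plane [12]. It also does not cover materials that are anisotropic at the contact surface. Isotropy enters through (6), where the coefficient of the tangential traction is a polynomial in $\xi$.

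## References

[1] A. Arroyo-Rabasa, G. De Philippis, J. Hirsch, F. Rindler, and A. Skorobogatova, *Higher integrability for measures satisfying a PDE constraint*, arXiv:2106.03077.

[2] P. Ballard and F. Iurlano, *Existence results for the time-incremental elastic contact problem with Coulomb friction in 2D*, arXiv:2303.16298.

[3] S. S. Chern, *An elementary proof of the existence of isothermal parameters on a surface*, Proc. Amer. Math. Soc. **6** (1955), 771–782.

[4] G. Duvaut, *Équilibre d'un solide élastique avec contact unilatéral et frottement de Coulomb*, C. R. Acad. Sci. Paris Sér. A **290** (1980), 263–265.

[5] G. Duvaut and J.-L. Lions, *Les inéquations en mécanique et en physique*, Dunod, Paris, 1972.

[6] C. Eck and J. Jarušek, *Existence results for the static contact problem with Coulomb friction*, Math. Models Methods Appl. Sci. **8** (1998), 445–468.

[7] C. Eck, J. Jarušek, and M. Krbec, *Unilateral Contact Problems: Variational Methods and Existence Theorems*, Chapman & Hall/CRC, Boca Raton, 2005.

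[8] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[9] R. Fefferman, C. Kenig, and J. Pipher, *The theory of weights and the Dirichlet problem for elliptic equations*, Ann. of Math. (2) **134** (1991), 65–124.

[10] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, New York, 1981.

[11] A. Guerra, B. Raiţă, and M. Schrecker, *Compensation phenomena for concentration effects via nonlinear elliptic estimates*, arXiv:2112.10657.

[12] P. Hild, *An example of nonuniqueness for the continuous static unilateral contact model with Coulomb friction*, C. R. Math. Acad. Sci. Paris **337** (2003), no. 10, 685–688.

[13] J. Jarušek, *Contact problems with bounded friction. Coercive case*, Czechoslovak Math. J. **33** (1983), 237–261.

[14] A. Klarbring, A. Mikelić, and M. Shillor, *On friction problems with normal compliance*, Nonlinear Anal. **13** (1989), 935–955.

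[15] G. Nakamura and G. Uhlmann, *Inverse problems at the boundary for an elastic medium*, SIAM J. Math. Anal. **26** (1995), 263–279.

[16] J. Nečas, J. Jarušek, and J. Haslinger, *On the solution of the variational inequality to the Signorini problem with small friction*, Boll. Un. Mat. Ital. B (5) **17** (1980), 796–811.

[17] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, 1970.

[18] L. Zhang, Z. Liu, and S. M. Kang, *On solvability of generalized nonlinear variational-like inequalities*, J. Korean Math. Soc. **45** (2008), no. 1, 163–176.
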